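# Exact worst-case exponential rates for distribution function estimators under NSD and NA assumptions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the worst-case large deviation rates, in the weak topology, of the histogram and kernel estimators of the law of $(X_1,X_{k+1})$ for negatively superadditive dependent (NSD) samples with a given marginal. They follow from a process-level Sanov theorem. Its rate function is the variational formula for relative entropy, restricted to monotone superadditive test functions. The upper bound is uniform over NSD samples, and one stationary ergodic NSD sequence satisfies the matching lower bound. A parallel theorem holds for negatively associated (NA) triangular arrays whose average local law converges to a given stationary NA law. For the marginal distribution function the two classes have the same worst-case rate. With uniform marginals it is the larger of the relative entropies of the least concave majorant and the greatest convex minorant. Exact exponents for sums of bounded continuous functions and for testing the marginal follow.

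**KEYWORDS** Bivariate distribution function; large deviations; negative association; negative superadditive dependence; Sanov's theorem

**MSC** Primary 60F10; Secondary 60E15, 62G20

## 1. Introduction

The functions $F_k(x,y)=\Pr(X_1\le x,X_{k+1}\le y)$ determine the covariance of the empirical process of a stationary sequence. Their estimation under association and related conditions was studied by Azevedo and Oliveira (2000), Henriques and Oliveira (2003), Jabbari (2009) and Kheyri et al. (2020). Exponential bounds for the estimation error are a main goal of this work.

A function $\phi$ on a product of totally ordered sets is *superadditive* (supermodular) if $\phi(\mathbf x\vee\mathbf y)+\phi(\mathbf x\wedge\mathbf y)\ge\phi(\mathbf x)+\phi(\mathbf y)$. Following Hu (2000), a random vector is NSD if

$$E\phi(X_1,\dots,X_n)\le E\phi(X_1^*,\dots,X_n^*) \tag{1.1}$$

for all superadditive $\phi$ for which both sides exist. Here the $X_i^*$ are independent and have the laws of the $X_i$. The vector is NA if nondecreasing functions of disjoint sets of coordinates have nonpositive covariance (Joag-Dev and Proschan 1983). NA implies NSD (Christofides and Vaggelatou 2004). The histogram and kernel estimators of $F_k$ are

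$$\tilde F_k(x,y)=\frac1{n-k}\sum_{i=1}^{n-k}I(X_i\le x,X_{i+k}\le y),\qquad 
\hat F_k(x,y)=\frac1{n-k}\sum_{i=1}^{n-k}U\Big(\frac{x-X_i}{h_n},\frac{y-X_{i+k}}{h_n}\Big). \tag{1.2}$$

Kheyri et al. (2020) treat $\hat F_k$ by combining Markov's inequality with (1.1). They also assume that each summand lies within $Ch_n^2$ of its mean. The summands tend to indicators as $h_n\to0$, so this assumption fails wherever $0<F_k<1$. It therefore remains to find which exponential rates follow from NSD itself.

Chernoff bounds extend to monotone sums of NA variables (Dubhashi and Ranjan 1998; Shao 2000). One-sided versions hold for monotone submodular and supermodular functions (Duppala et al. 2023). Lipschitz functions of binary variables concentrate under other negative dependence hypotheses (Pemantle and Peres 2014; Garbe and Vondrák 2018). Under NA or NSD, a non-monotone statistic is usually split into monotone parts, at a cost in the exponent. For independent samples the exact exponents are given by the theorems of Sanov (1957) and Donsker and Varadhan (1983). We know of no counterpart for the NSD or NA class.

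This paper supplies one. We show that Markov's inequality, applied to products of monotone superadditive functions, gives the exact worst-case large deviation rates under NSD. The upper bounds are short, and the main work is to construct dependent samples that attain them. Independence turns out to be far from the worst case. For example, $n$ NA uniform variables can all fall in an arbitrarily short fixed interval around $1/2$ with probability at least $2^{-n+o(n)}$.

Section 2 proves the theorem for NSD samples and applies it to (1.2). Section 3 treats NA samples. Section 4 computes the rate for the marginal distribution function and applies it to sums and tests.

## 2. An exact exponential rate under NSD

We use the same letter for a distribution function and its law, and write $\rho(f)=\int f\,d\rho$. Relative entropy is denoted by $H(\cdot|\cdot)$. We work on the compact line $\bar R=[-\infty,\infty]$, with distances measured after the logistic map. All spaces of laws carry the weak topology. The assumptions are as follows.

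**A1** The vector $(X_1,\dots,X_n)$ is NSD, and each $X_i$ has the fixed distribution function $F$. The set of all such joint laws is $\mathcal N_n$.

**A2** The lag $k\ge1$ is fixed, $U$ is a bivariate distribution function, and $0<h_n\to0$.

Let $S\subset\bar R$ be the support of $F$, and let $\mathcal M$ be the compact set of stationary laws on $S^{\mathbb N}$. For $Q\in\mathcal M$, the law of $m$ consecutive coordinates is $Q_m$. Extend the sample periodically, and let $R_n\in\mathcal M$ give mass $1/n$ to each of its $n$ shifts.

A function or event is *monotone* if it is nondecreasing in all coordinates or nonincreasing in all coordinates. Let $\Phi_m$ be the set of continuous monotone functions $\bar R^m\to(0,\infty)$, and let $\Phi_m^s$ consist of its superadditive members. With $F^m$ the product law, define

$$K(Q)=\sup_{m\ge1}\ \sup_{\phi\in\Phi^s_m}\ \frac1m\big\{Q_m(\log\phi)-\log F^m(\phi)\big\}. \tag{2.1}$$

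**Remark 1.** The function $K$ is nonnegative, convex and lower semicontinuous. If all positive continuous $\phi$ were allowed, (2.1) would be the specific relative entropy, which is the rate function for independent samples.

We use the following standard facts. NSD is preserved by taking subvectors, by independent concatenation and by nondecreasing maps of the coordinates (Hu 2000). It is preserved by weak limits (Müller and Scarsini 2000). By (1.1), it is also preserved by mixtures of laws with the same marginals. Finally, a product of nonnegative superadditive functions that are monotone in the same direction is superadditive.

The key lemma concerns a finite alphabet $\mathcal A=\{1,\dots,L\}^m$ with a strictly positive probability $p$. The *type* $t(x)$ of $x\in\mathcal A^N$ is its empirical law. Let $T_t$ be the set of words of type $t$, and let $\pi_t$ be the uniform law on $T_t$. There are at most $(N+1)^{|\mathcal A|}$ types, and

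$$(N+1)^{-|\mathcal A|}e^{-NH(t|p)}\le p^N(T_t)\le e^{-NH(t|p)} \tag{2.2}$$

(Dembo and Zeitouni 1998, Section 2.1). The lemma bounds symmetric functions by product functions. In this it resembles the de Finetti reductions of Christandl, König, and Renner (2009) and Lancien and Winter (2017).

**Lemma 2.1.** *Fix one of the properties "superadditive", "nondecreasing" and "nonincreasing". Let $\mathcal G$ be the set of monotone $g:\mathcal A\to[0,\infty)$ that have this property and satisfy $p(g)=1$. Put*

$$D(t)=\sup_{g\in\mathcal G}t(\log g).$$

*Then $D$ is continuous, and the supremum may be restricted to strictly positive $g$. For every $\varepsilon>0$ and all large $N$,*

$$\pi_t(\phi)\le e^{N(D(t)+\varepsilon)}\,p^N(\phi) \tag{2.3}$$

*for all types $t$ and all $\phi:\mathcal A^N\to[0,\infty)$ that have the property as functions of $mN$ coordinates.*

**Proof.** Suppose that $f\ge0$ is nonzero and that $(a,b)\mapsto f(a)f(b)$ has the property. Then $f/p(f)\in\mathcal G$. Indeed, fixing $b$ with $f(b)>0$ shows that $f$ has the property. In the superadditive case we also have

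$$(f(a')-f(a))(f(b')-f(b))\ge0\qquad\text{for } a\le a',\ b\le b',$$

so $f$ is monotone.

*Step 1: smoothing $D$.* Fix $\eta\in(0,1)$. The set $\mathcal G$ is compact and is preserved by convex combination with the constant $1$. Hence there are strictly positive $g_1,\dots,g_r\in\mathcal G$ such that each $g\in\mathcal G$ satisfies $g\le e^{\eta^2}g_j$ for some $j$. Thus

$$0\le D(t)-\max_j t(\log g_j)\le\eta^2,$$

which proves the first two assertions. Choose $\beta>\eta^{-2}\log r$ and put

$$V(t)=\beta^{-1}\log\sum_{j}\exp\big(\beta\,t(\log g_j)\big).$$

This function is smooth on $R^{\mathcal A}$. Its gradient $v_t$ is a convex combination of the $\log g_j$, and $V(t)-t(v_t)$ is $\beta^{-1}$ times the entropy of the weights. Together with Hölder's inequality, this gives for probability vectors $t$

$$|V(t)-D(t)|\le\eta^2,\qquad t(v_t)\ge D(t)-2\eta^2,\qquad p(e^{v_t})\le1. \tag{2.4}$$

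*Step 2: a change of measure.* Let $\phi_N\ne0$ be nonnegative functions with the property, for $N$ in an infinite set. Averaging over permutations of the $N$ blocks preserves the property and both sides of (2.3). So we may assume that $\phi_N$ is constant on each $T_t$. With $\theta=1-\eta$, define for $x\in T_t$

$$\lambda_N(x)=p^N(x)\,[p^N(T_t)]^{-\theta}e^{-\theta NV(t)}=p^N(x)^{\eta}\,|T_t|^{-\theta}e^{-\theta NV(t)} .$$

Let $Z_N=\sum_x\phi_N(x)\lambda_N(x)$, and let $\Theta_N$ be the law of the type under $\phi_N\lambda_N/Z_N$. Pass to a subsequence along which $\Theta_N\to\Theta$.

For continuous $w\ge0$, the function

$$\psi_N(a,b)=Z_N^{-1}\sum_{x'\in\mathcal A^{N-2}}\phi_N(a,b,x')\,\lambda_{N-2}(x')\,w(t(x'))$$

has the property, since it is a nonnegative combination of sections of $\phi_N$. Let $x=(a,b,x')$ have type $t$, and put $t'=t(x')$. The fraction of words in $T_t$ that begin with $(a,b)$ is

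$$s=|T_{t'}|/|T_t|=t(a)t(b)+O(1/N).$$

Moreover,

$$\frac{\lambda_{N-2}(x')}{\lambda_N(x)}=(p(a)p(b))^{-\eta}\,s^{-\theta}\exp\big\{\theta[NV(t)-(N-2)V(t')]\big\}.$$

Since $t'=t+(2t-\delta_a-\delta_b)/(N-2)$, Taylor's formula gives, uniformly in $t$,

$$NV(t)-(N-2)V(t')=v_t(a)+v_t(b)+2\{V(t)-t(v_t)\}+O(1/N).$$

Summing over the words of each type turns $s^{-\theta}$ into $s^\eta$. Types with $s=0$ contribute zero, in agreement with this factor. Therefore

$$\psi_N(a,b)\longrightarrow\int w(t)\,e^{2\theta\{V(t)-t(v_t)\}}f_t(a)f_t(b)\,\Theta(dt),\qquad 
f_t(a)=\Big(\frac{t(a)}{p(a)}\Big)^{\eta}e^{\theta v_t(a)} .$$

The map $t\mapsto f_t$ is continuous. Letting $w$ concentrate at a point $t$ of the support of $\Theta$, we find that $f_t(a)f_t(b)$ has the property. Hence $f_t/p(f_t)\in\mathcal G$.

*Step 3: conclusion.* Hölder's inequality and (2.4) give $p(f_t)\le1$. So on the support of $\Theta$,

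$$D(t)\ge t(\log f_t)\ge\eta H(t|p)+\theta D(t)-2\eta^2 .$$

It follows that $H(t|p)-V(t)\le3\eta$ there. For large $N$, at least half of $Z_N$ therefore comes from types with $H(t|p)-V(t)<4\eta$. On these types $\lambda_N\le e^{5\eta N}p^N$, by (2.2). Thus

$$Z_N\le2e^{5\eta N}p^N(\phi_N).$$

On the other hand, since $D\ge0$, every type satisfies

$$Z_N\ge\pi_t(\phi_N)\,[p^N(T_t)]^{\eta}e^{-\theta NV(t)}\ge\pi_t(\phi_N)\,(\min p)^{\eta N}e^{-N(D(t)+\eta^2)}.$$

If $(7-\log\min p)\eta<\varepsilon$, these two bounds give (2.3) for all large $N$ in the subsequence. Hence there is no infinite sequence of counterexamples to (2.3). □

**Lemma 2.2.** *Let $\nu$ be a product probability on $\{1,\dots,L\}^n$. Let $\lambda\ge0$ be a measure with $\lambda(\phi)\le\nu(\phi)$ for all nonnegative superadditive $\phi$. Then there is an NSD probability $\mu\ge\lambda$ with the marginals of $\nu$.*

**Proof.** The dual of an intersection of two polyhedral cones is the sum of their duals. Hence $\nu-\lambda=\rho+\sigma$, where $\rho\ge0$ and $\sigma(\phi)\ge0$ for every superadditive $\phi$. A function of one coordinate and its negative are both superadditive, so the marginals of $\sigma$ vanish. Take $\mu=\lambda+\rho=\nu-\sigma$. □

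To pass to a general $F$, fix $Q\in\mathcal M$. A *grid* is a finite set of real cut points, none of them an atom of $F$ or $Q_1$. A resulting interval of $F$-mass zero also has $Q_1$-mass zero, and we attach it to a neighbour. This gives a nondecreasing label map $\ell:\bar R\to\{1,\dots,L\}$ under which $F$ has a strictly positive image $p_0$. Write $\bar Q_m$ for the image of $Q_m$.

To *lift* a vector of labels, replace each label $j$ independently by a variable with law $F(\cdot\,|\,\ell=j)$. We need three observations.

**(G1)** Lifting turns marginals $p_0$ into $F$. It preserves NSD and NA, because it applies independent random nondecreasing maps to the coordinates.

**(G2)** Let $g>0$ be monotone on $\mathcal A$, and let the $\xi_i$ be independent and uniform on $[-1,1]$. The functions $Eg(\ell(x_1+\delta\xi_1),\dots,\ell(x_m+\delta\xi_m))$ belong to $\Phi_m$, and they are superadditive if $g$ is. They take values in $[\min g,\max g]$. As $\delta\to0$ they tend to $g\circ\ell$ when no coordinate is a cut point. So $g\circ\ell$ may be used as a test function.

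**(G3)** Let $O$ be a neighbourhood of $Q$. Take a fine grid and a large $m$. Form a sample of size $n$ by lifting $N=\lfloor n/m\rfloor$ blocks of $m$ labels and appending $n-mN$ independent variables with law $F$. If $n$ is large and the type $t$ of the blocks is close to $\bar Q_m$, then $R_n\in O$ almost surely. Indeed, let $f$ be a continuous function of $r$ consecutive coordinates. By stationarity of $Q$, the difference $|R_n(f)-Q(f)|$ is at most the modulus of continuity of $f$ at the mesh of the grid, plus $O(r/m+m/n+\|t-\bar Q_m\|_1)$.

**Theorem 2.1.** *Let $F$ be any distribution function.*

*(a) For every closed $\Gamma\subset\mathcal M$,*

$$\limsup_{n\to\infty}\frac1n\log\sup_{\mathcal N_n}\Pr(R_n\in\Gamma)\le-\inf_\Gamma K .$$

*(b) There is a strictly stationary ergodic NSD sequence with marginal $F$ such that, for every open $O\subset\mathcal M$,*

$$\liminf_{n\to\infty}\frac1n\log\Pr(R_n\in O)\ge-\inf_OK .$$

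*(c) $K(Q)=0$ if and only if $Q$ is NSD with marginal $F$.*

**Proof.** (a) Take $\phi\in\Phi^s_m$ with $F^m(\phi)=1$, and put $\phi_i=\phi(X_{i+1},\dots,X_{i+m})$ for $0\le i\le n-m$. The product of the $\phi_i$ over one residue class modulo $m$ is superadditive. Its factors involve disjoint blocks, so its mean is at most $1$ by (1.1). Hölder's inequality gives $E\prod_i\phi_i^{1/m}\le1$. Since $nR_n(\log\phi)=\sum_i\log\phi_i+O(1)$, we obtain

$$\Pr\big(m^{-1}R_n(\log\phi)>a\big)\le C_\phi e^{-na}. \tag{2.5}$$

If $a<\inf_\Gamma K$, the open sets $\{Q:m^{-1}Q_m(\log\phi)>a\}$ cover $\Gamma$. A finite subcover and (2.5) prove (a).

(b) Fix $Q\in O$, and choose a grid and $m$ as in (G3). Apply Lemma 2.1 to superadditivity with $p=p_0^m$. By (G2), $D(\bar Q_m)\le mK(Q)$. Put

$$\lambda=\sum_t e^{-N(D(t)+2\varepsilon)}\pi_t . \tag{2.6}$$

There are polynomially many types. So for large $N$, (2.3) gives $\lambda(\phi)\le p^N(\phi)$ for all nonnegative superadditive $\phi$. Lift the law given by Lemma 2.2, and consider types tending to $\bar Q_m$. By (G1), (G3) and the continuity of $D$, and since $\varepsilon$ and $Q$ are arbitrary,

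$$\liminf_{n\to\infty}\frac1n\log\sup_{\mathcal N_n}\Pr(R_n\in O)\ge-\inf_OK . \tag{2.7}$$

Let $O_1,O_2,\dots$ be a base of the topology of $\mathcal M$. Choose $\mu_{n,j}\in\mathcal N_n$ attaining at least half of the supremum in (2.7) for $O_j$. The laws $\mu_n=\sum_j2^{-j}\mu_{n,j}$ belong to $\mathcal N_n$ and satisfy the lower bound for every open set.

Now cut the integers into intervals by a stationary renewal process whose gap law is proportional to $j^{-3}$, $j\ge1$. Fill each interval of length $j$ with an independent vector of law $\mu_j$. The resulting regenerative sequence is stationary and ergodic. Given the renewal times, it is NSD with marginal $F$, so it is NSD unconditionally. The set $\{1,\dots,n\}$ is exactly one interval with probability $cn^{-3}$. Hence the law of $(X_1,\dots,X_n)$ is at least $cn^{-3}\mu_n$, which proves (b).

(c) If $Q$ is NSD with marginal $F$, then Jensen's inequality and (1.1) give $K(Q)=0$.

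Conversely, let $K(Q)=0$. Take a grid and a monotone superadditive $f$ on $\mathcal A$. Apply (G2) to $g=1+\delta f$ and let $\delta\downarrow0$. This gives $\bar Q_m(f)\le p_0^m(f)$. Functions of one coordinate show that the marginals of $\bar Q_m$ equal $p_0$. Every superadditive function on $\mathcal A$ becomes nondecreasing after adding a large multiple of the coordinate sum. Thus $\bar Q_m$ is NSD. Its lifts converge to $Q_m$ as the grid is refined, so $Q_m\in\mathcal N_m$. □

For a bivariate law $G$, let $K_k(G)$ be the minimum of $K(Q)$ over those $Q$ under which $(X_1,X_{k+1})$ has law $G$. Put $K_k(G)=\infty$ if there is no such $Q$.

**Corollary 2.1.** *Under A1 and A2, parts (a) and (b) of Theorem 2.1 hold with $R_n$ replaced by $\hat F_k$ or $\tilde F_k$, and $K$ replaced by $K_k$. The zeros of $K_k$ are exactly the laws of $(X_1,X_{k+1})$ in stationary NSD sequences with marginal $F$.*

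**Proof.** The law $\tilde F_k$ is within $O(k/n)$ in total variation of the corresponding marginal of $R_n$. The law $\hat F_k$ is its convolution with $U$ scaled by $h_n$. So the bounded Lipschitz distances between these three laws tend to zero, uniformly over samples. The bounds now follow by contraction, since $\mathcal M$ is compact and $K$ is lower semicontinuous. The last assertion follows from Theorem 2.1(c). □

**Remark 2.** NSD thus forces exponential convergence to a set of laws, and to no smaller closed set. For nondegenerate $F$ this set has more than one element. Besides independence, one may use independent blocks of length $2k$, made of countermonotone pairs at lag $k$, with a random phase. So for the ergodic sequence in (b), neither estimator converges to $F_k$ exponentially fast, whatever the bandwidths $h_n\to0$.

**Example 1.** Let $F$ be uniform on $[0,1]$ and $G(x,y)=\min(x,y)$. Then $K_1(G)=1$, whereas the rate for independent samples is infinite.

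To see this, note that the only admissible $Q$ is the law of a constant sequence with a uniform value. For nondecreasing $\phi$ we have $F^m(\phi)\ge(1-u)^m\phi(u,\dots,u)$, and a symmetric bound holds for nonincreasing $\phi$. Hence $K(Q)\le1$. For the converse, use (G2) with

$$\phi=L^{-1}\Big\{1+\sum_{j=1}^{L-1}(1-j/L)^{-m}I(\min_ix_i>j/L)\Big\},$$

and let $m\to\infty$ and then $L\to\infty$.

## 3. The exact local rate under NA

Under NA the estimators do converge exponentially fast, and the rate depends on the underlying process. Fix a stationary NA law $P\in\mathcal M$ with marginal $F$. We seek the best rate that is stable under perturbations of $P$ in the following sense.

**A3** For each $n$, the sample $(X_{n,1},\dots,X_{n,n})$ is NA with marginals $F$, and $ER_n\to P$.

The first $n$ terms of a sequence with law $P$ satisfy A3. Define

$$J_P(Q)=\sup_{m\ge1}\ \sup_{\phi\in\Phi_m}\ \frac1m\big\{Q_m(\log\phi)-\log P_m(\phi)\big\}. \tag{3.1}$$

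The NA class is not convex, so Lemma 2.2 has to be replaced. We first create a small margin of negative dependence by means of a Farlie–Gumbel–Morgenstern density.

**Lemma 3.1.** *Let $\beta$ be an NA law on $\mathcal A=\{1,\dots,L\}^m$ with strictly positive marginals $p_0$, and let $0<\tau<1$. Obtain $p$ from $\beta$ by resampling each coordinate from $p_0$, independently with probability $\tau$. Put $\nu=p^N$ and $n=mN$.*

*There is $c>0$, independent of $N$, with the following property. Suppose that a measure $\lambda\ge0$ satisfies $\lambda(E)\le cn^{-5}\nu(E)$ for all monotone events $E$. Then there is an NA law $\mu$ with marginals $p_0$ such that*

$$\mu\ge\lambda+\nu/3,\qquad \mu(E)\le2\nu(E)\ \text{ for monotone }E,\qquad \|\mu-\nu\|_{TV}=O(n^{-2}).$$

**Proof.** Let $\Xi\in[0,1]^n$ have density $1-\gamma\sum_{i<j}\xi_i\xi_j$, where $\xi_i=2\Xi_i-1$ and $0\le\gamma\le n^{-4}$. Start from an independent vector with law $\beta^N$. Independently with probability $\tau$, replace its $i$th coordinate by the $p_0$-quantile of $\Xi_i$. Call the resulting law $\mu_0$. It has marginals $p_0$, it equals $\nu$ when $\gamma=0$, and $|\mu_0-\nu|\le\frac12\gamma n^2\nu$.

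Let $E_1,E_2$ be increasing events that depend on disjoint sets of coordinates. Put $v_r=\min\{\nu(E_r),1-\nu(E_r)\}$ for $r=1,2$. Given $\Xi$, the vector is NA. Hence

$$\operatorname{Cov}_{\mu_0}(I_{E_1},I_{E_2})\le\operatorname{Cov}\big(\Pr(E_1|\Xi),\Pr(E_2|\Xi)\big)=-\gamma a_1a_2-\gamma^2b_1b_2 ,$$

where

$$a_r=\sum_i\mathrm E_0[I_{E_r}\xi_i],\qquad b_r=\sum_{i<j}\mathrm E_0[I_{E_r}\xi_i\xi_j],$$

and $\mathrm E_0$ is expectation at $\gamma=0$. In particular, $\nu$ is NA. Also $|b_r|\le n^2v_r/2$.

Let $\operatorname{Var}_i$ denote variance in coordinate $i$ under $p_0$, with the other coordinates fixed. Since $\int_{1-u}^1(2x-1)\,dx=u(1-u)$, we have

$$a_r=\tau\sum_i\nu(\operatorname{Var}_iI_{E_r}).$$

On one block, $\operatorname{Var}_pf\le C\sum_ip(\operatorname{Var}_if)$ for some $C$, because the quadratic form on the right vanishes only on constants. The inequality of Efron and Stein (1981) extends this to $\nu$ with the same $C$. Thus $a_r\ge\kappa v_r$ for some $\kappa\in(0,1]$ independent of $N$. With $\gamma=\kappa^2n^{-4}$ and $\delta=\kappa^4n^{-4}/20$, we obtain

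$$\operatorname{Cov}_{\mu_0}(I_{E_1},I_{E_2})\le-10\,\delta\,v_1v_2 . \tag{3.2}$$

Let $|\lambda|\le cn^{-5}$ be the total mass of $\lambda$, and let $\lambda_j$ be its marginal on block $j$. The signed measure

$$\rho(x)=\Big\{|\lambda|+\sum_{j=1}^N\Big(\frac{\lambda_j(x_j)}{p(x_j)}-|\lambda|\Big)\Big\}\nu(x)$$

has the same block marginals as $\lambda$. For small $c$ we have $|\rho|\le\delta\nu/2$, and $\lambda(E)\le\delta\nu(E)/2$ for monotone $E$. Then $\mu=\mu_0+\lambda-\rho$ has marginals $p_0$ and satisfies the three bounds in the statement.

It remains to prove that $\mu$ is NA. Let $E_r'$ be $E_r$ or its complement, chosen so that $\nu(E_r')=v_r$. Put $q=\mu_0(E_1')\mu_0(E_2')\le\frac94v_1v_2$. Then

$$|\mu(E_1')\mu(E_2')-q|\le4\delta v_1v_2 .$$

If $E_1'$ and $E_2'$ have the same direction, their intersection is monotone and has $\nu$-mass at most $v_1v_2$. By (3.2),

$$\mu(E_1'\cap E_2')\le q-9\delta v_1v_2 .$$

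If they have opposite directions, then $\mu\ge(1-2\delta)\mu_0$ and (3.2) give

$$\mu(E_1'\cap E_2')\ge(1-2\delta)(q+10\delta v_1v_2)\ge q+4\delta v_1v_2 .$$

In both cases $\operatorname{Cov}_\mu(I_{E_1},I_{E_2})\le0$. □

**Theorem 3.1.** *Let $P$ be any stationary NA law with marginal $F$. Then $J_P$ vanishes only at $P$, and the following hold.*

*(a) Under A3, every closed $\Gamma\subset\mathcal M$ satisfies*

$$\limsup_{n\to\infty}\frac1n\log\Pr(R_n\in\Gamma)\le-\inf_\Gamma J_P.$$

*(b) For every open $O\subset\mathcal M$ there is an array satisfying A3 with*

$$\liminf_{n\to\infty}\frac1n\log\Pr(R_n\in O)\ge-\inf_OJ_P.$$

*(c) Let $P=F^{\mathbb N}$. For every open $O$ and every $\varepsilon>0$, there is a strictly stationary, finitely dependent NA sequence with marginal $F$ for which this lower limit is at least $-\inf_OJ_P-\varepsilon$. Its law can be taken arbitrarily close to $P$.*

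**Proof.** Suppose that $J_P(Q)=0$. The test functions $1+\delta f$ give $Q_m(f)\le P_m(f)$ for all continuous monotone $f$. The same holds for $-f$, so $Q=P$.

(a) Let $\phi\in\Phi_m$ with $P_m(\phi)=1$, and define $\phi_i$ as before. Hölder's inequality, NA and the arithmetic–geometric mean inequality give

$$E\prod_i\phi_i^{1/m}\le\prod_i(E\phi_i)^{1/m}\le\Big(\frac1{n-m+1}\sum_iE\phi_i\Big)^{(n-m+1)/m}.$$

By A3 the right side is $e^{o(n)}$. Conclude as in Theorem 2.1(a).

(b) Fix $Q\in O$, and choose a grid and $m$ as in (G3). Take $\beta=\bar P_m$, and let $p$ be as in Lemma 3.1. Let $D$ be the maximum of the two functions of Lemma 2.1 for the properties "nondecreasing" and "nonincreasing". Since $p\ge(1-\tau)^m\beta$, (G2) gives

$$D(\bar Q_m)\le mJ_P(Q)-m\log(1-\tau).$$

Define $\lambda$ by (2.6). By (2.3), it satisfies the hypothesis of Lemma 3.1 for large $N$. The lift of the resulting law $\mu$ is NA, and it satisfies

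$$\liminf_{n\to\infty}\frac1n\log\Pr(R_n\in O)\ge-J_P(Q)+\log(1-\tau)-2\varepsilon .$$

Also $\|\mu-p^N\|_{TV}\to0$. So $ER_n$ eventually lies in any prescribed neighbourhood of $P$, provided the grid is fine, $m$ is large and $\tau$ is small. A diagonal choice of $Q$ and of these parameters proves (b).

(c) Here $p=p_0^m$, and we may assume $L\ge2$. For a large multiple $b$ of $m$, the proof of (b) gives an NA law $\mu$ on $b$ labels with the following properties:

- $\mu\ge p_0^b/3$, and $\mu(E)\le2p_0^b(E)$ for monotone $E$;
- $\mu(T_t)\ge e^{-b(J_P(Q)+\varepsilon/3)}$ for some type $t$ close to $\bar Q_m$.

We place copies of $\mu$ at rare random positions and then add noise that restores NA.

*The construction.* Let $\omega_w$, $w\in\mathbb Z$, be independent Bernoulli variables with mean $r=b^{-4}$. The window $\{w+1,\dots,w+b\}$ is *active* if $\omega_w=1$ and $\omega_{w'}=0$ for $0<|w'-w|<b$. Active windows are disjoint. Fill them independently with law $\mu$, and fill the other sites independently with law $p_0$. Given $\omega$, the resulting law $\Lambda^\omega$ is NA.

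Next apply independent Poisson updates during a unit time interval. For each ordered pair with $0<|i-j|\le4b$, set $(x_i,x_j)=(L,1)$ at rate $\gamma=b^{-2}$. Add single-site updates so that, at each site, the label $a$ is written at total rate $8b\gamma\,p_0(a)/\min p_0$. The final sequence is stationary and finitely dependent, with marginal $p_0$. Its law tends to $p_0^{\mathbb Z}$ as $b\to\infty$.

*The sequence is NA.* Let $f,g$ be indicators of increasing events on disjoint finite sets $A,B$. Let $f_\zeta,g_\zeta$ be their compositions with the realized updates $\zeta$. These are again increasing indicators on $A$ and $B$. For $s,s'\in[0,1]$, define

$$\Psi(s,s')=E\big[\Lambda^\omega(f_\zeta)\,\Lambda^{\omega'}(g_\zeta)\big].$$

Here $\omega'$ is $\omega$ with each entry resampled with probability $s$. Each pair update joining $A$ to $B$ now occurs jointly at rate $(1-s')\gamma$, and each of its two halves occurs alone at rate $s'\gamma$. For the sequence constructed above, $Efg\le\Psi(0,0)$ and $Ef\,Eg=\Psi(1,1)$.

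Put $\nabla_i^+f(x)=f(x^{i\to L})-f(x)$ and $\nabla_j^-g(x)=g(x)-g(x^{j\to1})$, where $x^{i\to a}$ is $x$ with coordinate $i$ set to $a$. Let

$$\Sigma=\sum_{i\in A,\ j\in B,\ |i-j|\le4b}E\big[\Lambda^\omega(\nabla_i^+f_\zeta)\,\Lambda^{\omega'}(\nabla_j^-g_\zeta)\big].$$

Differentiate in the Poisson intensities (Last and Penrose 2018, Chapter 19). Each pair joining $A$ to $B$ contributes $-\gamma$ times the expected product of the changes caused by inserting its two halves at a uniform time. These changes have opposite signs. Writing $L$ at $i$ increases $f_\zeta$ by at least $\nabla_i^+f_\zeta$: there is equality if $\zeta$ does not update $i$, and otherwise $\nabla_i^+f_\zeta=0$. The same argument applies to $g$. Hence

$$\partial_{s'}\Psi\ge\gamma\Sigma .$$

If $\Delta_w$ denotes the change when entry $w$ is switched from $0$ to $1$, then

$$\partial_s\Psi=-r(1-r)\sum_wE\big[\Delta_w\Lambda^\omega(f_\zeta)\,\Delta_w\Lambda^{\omega'}(g_\zeta)\big].$$

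Such a switch activates one window or deactivates at most two. Their union $W$ lies within distance $2b$ of $w$. The two laws on $W$ are $\nu_W=p_0^W$ and a law $\mu_W\ge\nu_W/9$ with $\mu_W(E)\le4\nu_W(E)$ for monotone $E$. For increasing $E$, the Efron–Stein inequality gives, with either sign,

$$|\mu_W(E)-\nu_W(E)|\le6\operatorname{Var}_{\nu_W}I_E\le6\sum_{i\in W}\nu_W(\nabla_i^\pm I_E).$$

Therefore

$$|\Delta_w\Lambda^\omega(f_\zeta)|\le54\sum_{|i-w|\le2b}\Lambda^{\omega}(\nabla_i^+f_\zeta),$$

with the right side evaluated at $\omega_w=0$. The analogous bound holds for $g$, with $\nabla^-$. The event $\omega_w=\omega'_w=0$ has probability at least $1/2$ and is independent of the other entries and of $\zeta$. It follows that

$$|\partial_s\Psi|\le2\cdot54^2(4b+1)\,r\,\Sigma\le\gamma\Sigma$$

for large $b$. So $\Psi(s,s)$ is nondecreasing, and $Efg\le Ef\,Eg$.

*The lower bound.* Require that $\lceil n/b\rceil$ adjacent windows starting at site $1$ are active, are filled from $T_t$, and receive no update. This has probability at least

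$$\exp\big\{-n\big(J_P(Q)+\varepsilon/3+O(b^{-1}\log b)\big)-o(n)\big\}.$$

After lifting, (G3) gives $R_n\in O$ on this event. Choosing $Q$ nearly optimal and $b$ large proves (c). □

Under A2, these bounds pass to $\hat F_k$ and $\tilde F_k$ exactly as in Corollary 2.1. The contracted rate function now vanishes only at the true $F_k$.

## 4. Application to the marginal distribution function

Let $\mathbb F_n$ be the empirical distribution function of the sample. For a law $G$ on $S$, put

$$J(G)=\sup_{\phi\in\Phi_1}\{G(\log\phi)-\log F(\phi)\}.$$

**Theorem 4.1.** *For closed sets $\Gamma$ and open sets $O$ of laws on $S$,*

$$\limsup_{n\to\infty}\frac1n\log\sup\Pr(\mathbb F_n\in\Gamma)\le-\inf_\Gamma J,\qquad 
\liminf_{n\to\infty}\frac1n\log\sup\Pr(\mathbb F_n\in O)\ge-\inf_OJ .$$

*The suprema may be taken over NSD samples, over NA samples, or over stationary finitely dependent NA sequences, in each case with marginal $F$. If $F$ is uniform on $[0,1]$, then*

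$$J(G)=\max\{H(\overline G|F),\,H(\underline G|F)\}, \tag{4.1}$$

*where $\overline G$ is the least concave majorant of $G$ on $[0,\infty)$ and $\underline G$ is its greatest convex minorant on $(-\infty,1]$.*

**Proof.** Since $\Phi_1^s=\Phi_1$, we have $K(Q)\ge J(Q_1)$. So the upper bound follows from Theorem 2.1(a).

For $\phi\in\Phi_m$, apply the definition of $J$ to one coordinate at a time. Integrating a coordinate against $F$ preserves monotonicity, so

$$G^m(\log\phi)\le\log F^m(\phi)+mJ(G).$$

Hence $J_P(G^{\mathbb N})=J(G)$ for $P=F^{\mathbb N}$, and Theorem 3.1(c) gives the lower bound.

Formula (4.1) is the likelihood calculation of Grenander (1956). For nonincreasing $\phi$,

$$G(\log\phi)\le\overline G(\log\phi)\le H(\overline G|F)+\log F(\phi).$$

If $G$ has an atom at $0$, then $H(\overline G|F)$ and the supremum over such $\phi$ are both infinite. Otherwise let $\bar g$ be the left derivative of $\overline G$. For $y>0$, the set $\{\bar g\ge y\}$ is an initial interval at whose right endpoint $G=\overline G$. So $G(\log\phi_c)=\overline G(\log\phi_c)$, where $\phi_c$ is $\bar g$ truncated to $[1/c,c]$.

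The function $\phi_c$ is a decreasing limit of continuous nonincreasing functions. Letting $c\to\infty$ shows that the supremum over nonincreasing $\phi$ equals $H(\overline G|F)$. The nondecreasing case is symmetric. □

**Example 2.** Let $F$ be uniform on $[0,1]$. For a point mass, $J(\delta_x)=-\log\min(x,1-x)$, which gives the example in the introduction. If $G$ is uniform on $[0,1]\setminus(\frac12-h,\frac12+h)$, then as $h\to0$

$$J(G)=-\tfrac12\log(1-4h^2)\sim2h^2,\qquad H(G|F)=-\log(1-2h)\sim2h .$$

So the worst-case exponent is not bounded below by any fixed positive multiple of Sanov's exponent.

The next result shows that splitting into monotone parts and applying Hölder's inequality, when done optimally, loses nothing in the exponent.

**Corollary 4.1.** *Let $g$ be a continuous real function on $S\subset\bar R$. For each class in Theorem 4.1,*

$$\lim_{n\to\infty}\frac1n\log\sup E\exp\sum_{i=1}^ng(X_i)=\inf\big\{\theta\log F(e^{g_1})+(1-\theta)\log F(e^{g_2})\big\}.$$

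*The infimum is over $\theta\in[0,1]$ and continuous real functions $g_1,g_2$ on $\bar R$, with $g_1$ nondecreasing, $g_2$ nonincreasing and $g\le\theta g_1+(1-\theta)g_2$ on $S$.*

**Proof.** Hölder's inequality and (1.1) give the upper bound. By Theorem 4.1, the lower limit is at least $\sup_G\{G(g)-J(G)\}$.

Let $\mathcal H_1$ and $\mathcal H_2$ be the convex sets of continuous nondecreasing, respectively nonincreasing, functions $h$ with $F(e^h)\le1$. Let $\mathcal H$ be the convex hull of their union. Then $J(G)=\sup_{h\in\mathcal H}G(h)$. The minimax theorem (Sion 1958) gives

$$\sup_G\{G(g)-J(G)\}=\inf_{h\in\mathcal H}\max_S(g-h).$$

For $h=\theta h_1+(1-\theta)h_2$, put $c=\max_S(g-h)$. The functions $g_r=h_r+c$ are admissible and give a value at most $c$. □

**Corollary 4.2.** *Suppose that $H(G|F)<\infty$. Consider testing the null hypothesis that the sample is NSD with marginal $F$, against independent sampling from $G$. Let $\alpha_n$ be the smallest size among tests with power at least a fixed $\beta\in(0,1)$. Then*

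$$n^{-1}\log\alpha_n\to-J(G).$$

*The same holds with NA in place of NSD.*

**Proof.** Take $\phi\in\Phi_1$ with $F(\phi)=1$, and let $a<G(\log\phi)$. The test that rejects when $\sum_i\log\phi(X_i)>na$ has size at most $e^{-na}$, and its power tends to one.

For the converse, choose a grid with $H(\bar G_1|p_0)\ge H(G|F)-\varepsilon$, where $\bar G_1$ is the law of the label under $G$. This is possible by lower semicontinuity of relative entropy. Use the NA law from the proof of Theorem 3.1(b), with $m=1$ and $p=p_0$. By (2.2) and (2.6), its lift has density at least

$$\exp\{n(H(t|p_0)-D(t)-2\varepsilon)\}$$

with respect to $F^n$, where $t$ is the type of the labels.

Under $G^n$ we have $t\to\bar G_1$ and $n^{-1}\log(dG^n/dF^n)\to H(G|F)$ in probability. Also $D(\bar G_1)\le J(G)$, by (G2). So the lifted law is at least $e^{-n(J(G)+4\varepsilon)}G^n$ on a set whose $G^n$-probability tends to one. Hence $\alpha_n\ge(\beta-o(1))e^{-n(J(G)+4\varepsilon)}$. □

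## 5. Conclusion

For NSD samples with a given marginal, the exact worst-case large deviation rate is (2.1), and a stationary ergodic sequence attains it. The kernel and histogram estimators inherit the same contracted rate for all bandwidths tending to zero. For NA arrays near a stationary law, the exact rate is (3.1). For the marginal distribution function both classes have the worst-case rate $J$, and stationarity with finite dependence does not improve it.

Two questions remain. For lagged pairs, the rates involve a supremum over the block length, and we have no general closed form. Also, the NA lower bound is obtained by stationary sequences only when $P$ is the independent law. For other $P$ our construction uses nonstationary arrays.
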